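# Limits of learning docking potentials with clustering: a sharp factor of seven

Claude

*Autonomous unpublished manuscript*

A docking potential is useful if the poses that compete with the native structure fall into few clusters. We ask how closely a learned potential can match, on new complexes, the best potential with its best clustering. The score is affine in $d\ge 6$ parameters. Clusters are balls in the pose metric of Ravikant and Elber, with radius at most its rotational length scale, and the $n$ training complexes are independent samples from an arbitrary distribution. Suppose that some potential always needs at most $k$ clusters. We show that, for any $n$, every learning rule can be forced to return a potential that needs at least $7k$ clusters with probability arbitrarily close to one. The examples are artificial rigid bodies with a contact potential, and the rule sees all their decoys. Seven is exact: with $7k$ clusters, an exponential-time rule comes within $O(\sqrt{d\ln(2k)/n})$ of the best success probability for $k$ clusters, whatever the number of decoys. With a budget between $k$ and $7k-1$ the clusters must be enlarged. For fixed $k$ and a radius enlarged by the factor $1+\gamma$, $0<\gamma\le 1/2$, the optimal excess error is then of order $\min\{1,\sqrt{d\ln(1/\gamma)/n}\}$.

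## INTRODUCTION

Knowledge-based potentials for protein docking are fitted to unbalanced data. Experimental structures of complexes are scarce, while each of them supplies billions of incorrect poses. Ravikant and Elber [1] exploited this by training 252 parameters on 640 complexes against an exhaustive grid of rigid-body transformations.

Their formulation extends structural support vector machines [2] in a way that suits docking. Nearby incorrect poses represent the same mistake, so they share one penalty. The ideal objective is minimized over the parameters and over all coverings of the violating poses by balls of a given radius. Their algorithm builds a covering as it runs, and their analysis bounds the cost of doing so by a covering number $K\le 4^6$. This guarantee concerns the sum of slack variables on the training set.

The slack variables stand in for a count of false positives, and the potential is meant for complexes outside the training set. We therefore study the number of mispredicted clusters on a new complex, and ask for the smallest factor that any learning rule can guarantee. The rule has unlimited computing time and sees every decoy of every training complex. Its potential is even evaluated with an optimal clustering.

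One might expect the factor to be one under these conditions. We prove that it is seven, which is the dimension of pose space plus one. For every fixed number of clusters we also determine, up to constants, how many training complexes are required on each side of this threshold.

### General considerations for learning with clusters

If the native must beat every decoy, the acceptable parameters of a complex form a convex set. Daniely and Shalev-Shwartz [3] showed that linear scores can then be learned from a sample whose size does not depend on the number of alternatives. They also gave a non-linear class that cannot be learned by any rule returning a member of the class. Recent work gives near-optimal sample sizes for general multiclass and list prediction in terms of combinatorial dimensions [4,5]. Those results allow unrestricted predictors. They do not say how many freely placed balls a learned linear score needs.

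Free placement destroys convexity. As the parameters change, the set of violating poses can alternate arbitrarily often between fitting inside a ball and slightly overfilling it. An overfilled ball in six dimensions needs seven balls to cover it. The main difficulty in the lower bound is to force overfilling in all directions at once, for any parameter vector the rule may choose. This includes averages of vectors that performed well in training.

A related bound of dimension plus one is known for online covering by Euclidean balls [6]. There it arises because balls are placed irrevocably, whereas ours are placed after all violations are known. Antipodal arguments have also been used to limit the replicability of learning [7].

We first define the model and state the theorems. We then give the learning algorithm, followed by the lower bounds. Three technical arguments are in the appendices.

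## FUNCTIONAL FORM OF THE SCORE AND COUNT OF CLUSTERS

A pose $\tau=(t,u)\in SE3$ moves a ligand point $y$ to $uy+t$. We use the metric of Ref. 1,

$$\Theta(\tau,\tau')^2=|t-t'|^2+L^2\|u-u'\|_F^2 .$$

Throughout, the cluster radius $\varepsilon$ satisfies $0<\varepsilon\le L$. We measure $\Theta$ in units of $\varepsilon$, so a cluster has radius one. Balls are open unless stated otherwise, and their centers are arbitrary poses. The maps $(t,u)\mapsto(t+t_1,u_1u)$ are isometries, so all balls of one radius are congruent. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### Scores and contact complexes

A *complex* $x$ consists of a bounded set of poses $\Omega$, a native pose $\tau_0\in\Omega$, and real features $f_0,\dots,f_d$ on $\Omega$. For $P\in\mathbb R^d$ the score is

$$S_P(\tau)=f_0(\tau)+\sum_{\alpha=1}^d P_\alpha f_\alpha(\tau),$$

and higher scores are better. Our upper bounds hold for arbitrary features.

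Our lower bounds use only *contact complexes*. Here the receptor and the ligand are finite sets of typed particles. Each unordered pair of types has an index in $\{0,\dots,d\}$, and every index occurs. For example, 22 types give 253 pairs and $d=252$. The feature $f_\alpha(\tau)$ is the sum of $h(r)$ over all receptor–ligand pairs of index $\alpha$, where $r$ is their distance in the pose $\tau$. As for side chains in Ref. 1, $h$ equals one up to 6 Å, vanishes beyond 8 Å, and is linear in between. The set $\Omega$ consists of all poses with $|t|$ below a bound large enough to include every pose with a contact.

### Mispredicted clusters

With the unit margin of Ref. 1, the poses that compete with the native are

$$V_x(P)=\{\tau\in\Omega:\ S_P(\tau_0)-S_P(\tau)<1\}.$$

This set contains the native itself.

**Definition.** $N_x(P,r)$ is the smallest number of balls of radius $r$ that cover $V_x(P)$.

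This count controls a standard docking protocol. Suppose that $\Omega$ is finite and $N_x(P,1)\le k$, and cluster the poses greedily with radius two in order of decreasing score. The centers chosen until the native is absorbed lie in $V_x(P)$, and no unit ball holds two of them. The native is therefore in one of the first $k$ clusters.

A *learning rule* maps $n$ complexes, with all their features, to a vector $\hat P\in\mathbb R^d$. It may be randomized. The training complexes and a test complex $x$ are drawn independently from one distribution. To avoid questions of measurability, distributions have finite support of arbitrary size. Probabilities involving $\hat P$ are taken over all this randomness.

**Theorem 1.** *Let $d\ge6$, $k,n\ge1$ and $\eta>0$. For every learning rule there are a distribution of contact complexes and a vector $P^*$ such that $N_x(P^*,1)\le k$ for every complex in the support, while*

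$$\Pr[N_x(\hat P,1)\ge 7k]\ge1-\eta .$$

Now allow the rule $k'\ge k$ clusters of radius $1+\gamma$. Its best possible excess error is

$$\mathcal E=\inf_{\text{rule}}\ \sup_{\text{distribution}}\Big\{\Pr[N_x(\hat P,1+\gamma)>k']-\inf_P\Pr[N_x(P,1)>k]\Big\}.$$

Write $\phi(H)=\min\{1,\sqrt{dH/n}\}$.

**Theorem 2.** *Let $d\ge6$, $1\le k\le k'$ and $0\le\gamma\le1/2$.*

*(a) If $k'\ge7k$, then $c\,\phi(1)\le\mathcal E\le C\,\phi(\ln 2k)$.*

*(b) If $k'<7k$ and $\gamma>0$, then $c\,\phi(\ln(1/\gamma))\le\mathcal E\le C\,\phi(\ln(k/\gamma))$.*

*(c) If $k'=k$ and $\gamma>0$, then also $\mathcal E\ge c\,\phi(\ln(k/\gamma))$.*

*All the lower bounds hold for contact complexes.*

In the remaining case, $k'<7k$ and $\gamma=0$, Theorem 1 gives $\mathcal E=1$ for every $n$.

### Covering a ball of poses

Represent $u$ by a unit quaternion $(w_0,w)$ with $w_0\ge0$. Label the pose by

$$z=(v,y)=(t,\sqrt8Lw)/\varepsilon\in\mathbb R^6 .$$

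Put $\kappa=\varepsilon^2/(8L^2)\le1/8$, so that $w_0^2=1-\kappa|y|^2$. Expanding the identity $\|u-u'\|_F^2=8[1-(w_0w_0'+w\cdot w')^2]$ gives

$$\Theta(z,z')^2=|z|^2+|z'|^2-2v\cdot v'-2w_0w_0'\,y\cdot y'-\kappa\big[|y|^2|y'|^2+(y\cdot y')^2\big].\tag{1}$$

In particular, $|z|$ is the distance from the identity. Every $z$ with $|z|\le2$ labels a pose.

**Lemma 1.**

*(a) For $|z|\le2$ put $\nu(z)=(v,w_0y)$. Then $|\nu(z)|\ge|z|/\sqrt2$, and for $|z'|\le1$,*

$$\big|\Theta(z,z')^2-|z|^2+2\nu(z)\cdot z'\big|\le2|z'|^2 .$$

*(b) Seven unit balls cover a ball of radius $1.002$.*

*(c) For $0<r\le2$, six open balls of radius $r$ cannot cover a closed ball of radius $r$.*

*Proof.* If $|z|\le2$, then $\kappa|y|^2\le1/2$. Hence $w_0^2\ge1/2$, and the last term of Eq. (1) lies in $[-|z'|^2,0]$.

(a) The bound on $\nu$ follows at once. The term $|z'|^2$ and the last term of Eq. (1) together lie in $[0,|z'|^2]$. Since $1-w_0'\le\kappa|y'|^2$, replacing $w_0'$ by one changes Eq. (1) by at most $2\kappa|y||y'|^3\le|z'|^2/2$.

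(b) Let $e_1,\dots,e_7$ be the unit vectors to the vertices of a regular simplex in $\mathbb R^6$. Its inradius is $1/6$, so $\nu(z)\cdot e_i\ge|\nu(z)|/6$ for some $i$. By (a),

$$\Theta(z,e_i/20)^2\le|z|^2-|z|/100+1/200 .$$

The right side is convex in $|z|$ and is below one at both $0$ and $1.002$.

(c) The Lusternik–Schnirelmann theorem [8] states that if six open sets cover a sphere in $\mathbb R^6$, one of them contains two antipodal points. Apply it to the sphere $|z|=r$. For every center $z'$, Eq. (1) gives

$$\Theta(z,z')^2+\Theta(-z,z')^2\ge2r^2 .$$

So no open ball of radius $r$ contains both $z$ and $-z$. ∎

Part (b) adapts the classical covering of a smooth convex body by dimension-plus-one smaller copies.

## ALGORITHM TO DETERMINE POTENTIAL PARAMETERS

The algorithm draws on several known ideas. Reconstruction from a few examples is sample compression [9], which was used for linear scores in Ref. 3. Convex programs with discarded constraints were analyzed by Campi and Garatti [10]. Our count of solutions with few violations is the sampling argument of Clarkson and Shor [11], as used by Matoušek [12]. Generating candidates on one sample and selecting on another follows Refs. 4 and 13.

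### Algorithm description

Fix $0<\gamma\le1/2$ and a maximal set of poses with mutual distances at least $\gamma/2$. Assign every pose to a nearest member of this net, breaking ties in a fixed order. The resulting *cells* have diameter at most $\gamma$.

The metric $\Theta$ is a Euclidean distance in $\mathbb R^{12}$. By comparison of volumes, a ball of radius two contains at most $(9/\gamma)^{12}$ net points. Likewise, a bounded set meets finitely many cells.

Each cell that meets $\Omega$ gives a *cell constraint* on $P$, namely that $V_x(P)$ miss the cell. The vectors satisfying it form a closed convex set, possibly empty. We say that $P$ *fits* $x$ if $k$ balls of radius $1+\gamma$ cover the union of the cells whose constraints $P$ violates. Then

$$N_x(P,1)\le k\ \Longrightarrow\ P\text{ fits }x\ \Longrightarrow\ N_x(P,1+\gamma)\le k.\tag{2}$$

A vector that fits $x$ violates at most $q=\lceil k(9/\gamma)^{12}\rceil$ of its cell constraints. Put $Q=e^2(q+1)$.

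**Algorithm for learning with free clusters**

1. **Input:** $n$ complexes, $k$ and $\gamma$. Split off two groups of $m=\lfloor n/2\rfloor$ complexes.
2. **For** each set $I$ of at most $d$ complexes of the first group, consider all choices of at most $d$ cell constraints from $I$. For each feasible choice, find the vector of least norm satisfying it. Let $\mathcal M(I)$ contain those vectors that fit every complex of $I$.
3. Let $\mathcal M$ be the union of the sets $\mathcal M(I)$. The empty choice shows that it contains $0$.
4. **Output:** a member of $\mathcal M$ that fits the most complexes of the second group.

### Algorithm convergence

**Lemma 2.** *Let $\mathcal M$ be built from $m\ge d$ independent complexes. Then $|\mathcal M|\le(Qm/d)^d$. Moreover, fix $P$ and $0<\delta<1$. Except with probability $(Qm/d)^de^{-\delta(m-d)}$, the set $\mathcal M$ contains a vector $P'$ with*

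$$\Pr_x[P\text{ fits }x\text{ and }P'\text{ does not}]\le\delta.\tag{3}$$

*Proof.* Fix $I$, and retain each of its cell constraints independently with probability $1/(q+1)$. A member of $\mathcal M(I)$ is defined by at most $d$ constraints and violates at most $dq$. With probability at least

$$(q+1)^{-d}\Big(1-\frac1{q+1}\Big)^{dq}\ge[e(q+1)]^{-d},$$

all the former and none of the latter are retained. In that event it is the unique vector of least norm satisfying the retained constraints. The events for distinct members are therefore disjoint, and $|\mathcal M(I)|\le[e(q+1)]^d$. There are at most $(em/d)^d$ sets $I$, which gives the size bound.

Next take the sampled complexes that $P$ fits, and all their cell constraints that $P$ satisfies. Let $P'$ be the vector of least norm satisfying these constraints. On these complexes $P'$ violates only constraints that $P$ violates, so it fits all of them.

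If $P'=0$, it belongs to $\mathcal M$. Otherwise the constraints have no common point with the open ball of radius $|P'|$ about zero. By Helly's theorem, the same is true of at most $d$ of them. Thus $P'\in\mathcal M(I)$ for some $I$.

Finally, condition on the complexes in a given $I$. A member of $\mathcal M(I)$ that fails Eq. (3) has probability at most $e^{-\delta(m-d)}$ of fitting every other sampled complex that $P$ fits. A union bound completes the proof. ∎

**Proposition 1.** *For $d,k\ge1$ and $0<\gamma\le1/2$, the algorithm satisfies*

$$\Pr[N_x(\hat P,1+\gamma)>k]\le\inf_P\Pr[N_x(P,1)>k]+C\sqrt{d\ln(k/\gamma)/n}.$$

A direct union bound over $\mathcal M$ would leave an additional logarithm of $n$. Appendix A proves the stated bound.

Proposition 1 gives the upper bound in Theorem 2(b). For Theorem 2(a), run the algorithm with $\gamma=0.002$ and use $N_x(\hat P,1)\le7N_x(\hat P,1.002)$, which is Lemma 1(b).

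## RESULTS ON LOWER BOUNDS

### Switches and test families

We need to control where the competing poses occur. Choose $b$ of the $d$ coordinates, and let $\bar P\in\mathbb R^b$ be the corresponding part of $P$. The distance to the empty set is infinite.

**Lemma 3.** *Let $z_1,z_2,\dots$ be finitely many poses, let $U_1,U_2,\dots\subset\mathbb R^b$ be compact convex sets, possibly empty, and let $s,\sigma>0$. There is a contact complex, with the identity as native pose, such that:*

*(i) If $\operatorname{dist}(\bar P,U_i)\ge s$, some pose at distance less than $\sigma$ from $z_i$ outscores the native.*

*(ii) If $P\in[-1,1]^d$, every pose of $V_x(P)$ is at distance less than $\sigma$ from the identity or from some $z_i$ with $\bar P\notin U_i$.*

The proof is in Appendix B. We call $(z_i,U_i)$ a *switch*.

**Definition.** Fix $k,k',\gamma$. A *test family* of size $T$ and dimension $b$ consists of a set $\mathcal G$ of $T$ points in $[-1,1]^b$ and, for each choice of $b$ coordinates, contact complexes $x_G$ indexed by the subsets $G\subset\mathcal G$. Say that $P$ *passes* $G$ if $N_{x_G}(P,1+\gamma)\le k'$. We require two properties.

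- **(F1)** If $P\in[-1,1]^d$ and $\bar P\in G$, then $N_{x_G}(P,1)\le k$.
- **(F2)** For each $P\in\mathbb R^d$, either one point of $\mathcal G$ belongs to every set that $P$ passes, or there is a list of at most 900 two-point subsets of $\mathcal G$ such that every set that $P$ passes contains one of them.

### Seven clusters in place of one

The following statement of general position is proved in Appendix C.

**Lemma 4.** *There is an absolute constant $c_1\ge1$ with the following property. For $T\ge1000$ put $s=T^{-c_1}$. Call a set $A$ near a point $X\in\mathbb R^6$ if $|A|\le6$ and $\operatorname{dist}(X,\operatorname{conv}A)\le23s$. There is a set $\mathcal G$ of $T$ points in the unit ball of $\mathbb R^6$ such that, for every $X$, one of two alternatives holds. Either all subsets of $\mathcal G$ near $X$ share a point, or each of them contains a pair from a list of at most 900 pairs that depends only on $X$.*

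**Proposition 2.** *If $T\ge1000$, $k'<7k$ and $0\le\gamma\le T^{-2c_1}$, there is a test family of size $T$ and dimension six.*

*Proof.* Take $\mathcal G$ and $s$ from Lemma 4, and put $\sigma=s^2$, so that $\gamma\le\sigma$. Let $Z$ be a finite subset of $\{|z|\le2\}$ such that every pose of this ball is at distance less than $\sigma$ from $Z$.

To a parameter point $g\in\mathcal G$ we associate the cluster centered at the pose with label $sg$. For $G\subset\mathcal G$ and $z\in Z$ define

$$U_z=\operatorname{conv}\{g\in G:\ \Theta(z,sg)\ge1-\sigma\}.\tag{4}$$

Make $k$ copies of the switches $(z,U_z)$ by translating their poses through $0,10,\dots,10(k-1)$ units along one axis. Let $x_G$ be the complex given by Lemma 3.

Suppose that $P\in[-1,1]^d$ and $\bar P=g\in G$. If $g\notin U_z$, then $\Theta(z,sg)<1-\sigma$. By Lemma 3(ii), the $k$ translates of the unit ball about $sg$ cover $V_{x_G}(P)$, including its part near the identity. This is (F1).

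Property (F2) follows from Lemma 4 and the next claim.

*Claim.* If $G$ contains no set near $\bar P$, then $N_{x_G}(P,1+\gamma)\ge7k$.

*Proof of claim.* Put $z_*=s\bar P$ if $|\bar P|\le2$, and $z_*=0$ otherwise. We first show that

$$z\in Z,\quad\Theta(z,z_*)\le1+4\sigma\quad\Longrightarrow\quad\operatorname{dist}(\bar P,U_z)\ge s.\tag{5}$$

For $|\bar P|>2$ this holds because $U_z$ lies in the unit ball. So let $|\bar P|\le2$, and suppose that some $X\in U_z$ has $|X-\bar P|<s$. For each point $g$ listed in Eq. (4), Lemma 1(a) gives

$$2s\,\nu(z)\cdot(g-\bar P)-10s^2\le\Theta(z,s\bar P)^2-\Theta(z,sg)^2\le(1+4\sigma)^2-(1-\sigma)^2\le11s^2 .$$

At least one such $g$ exists. Therefore $|z|\ge1-\sigma-s$ and $|\nu(z)|\ge1/2$. With $e=\nu(z)/|\nu(z)|$, we obtain $e\cdot(g-\bar P)\le21s$, and hence

$$e\cdot(g-X)\le22s$$

for all these $g$.

By Carathéodory's theorem, $X$ lies in a simplex spanned by at most seven affinely independent points among them. If there are at most six, they form a set near $\bar P$. If there are seven, the ray from $X$ in direction $e$ meets a facet within distance $22s$, and the six vertices of that facet form a set near $\bar P$. Both cases contradict the hypothesis, which proves Eq. (5).

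By Eq. (5) and Lemma 3(i), each pose in the closed ball of radius $1+3\sigma$ about $z_*$ is at distance less than $2\sigma$ from a pose that outscores the native. Suppose that six balls of radius $1+\gamma\le1+\sigma$ covered those outscoring poses. The concentric open balls of radius $1+3\sigma$ would then cover the closed ball, contrary to Lemma 1(c).

Each copy thus needs seven balls. The copies are more than four units apart, so no ball serves two of them. ∎

*Proof of Theorem 1.* Use Proposition 2 on the first six coordinates, with $\gamma=0$ and $k'=7k-1$. Choose a hidden point $g^*$ uniformly from $\mathcal G$. A random complex is $x_G$, where $G$ contains $g^*$ and contains each other point independently with probability $p$. By (F1), the vector $P^*=(g^*,0)$ always needs at most $k$ clusters.

Condition on the training sets $G_1,\dots,G_n$. All points of $I=\bigcap_iG_i$ have the same likelihood, so $g^*$ is uniform on $I$. The variable $|I|-1$ is binomial with parameters $T-1$ and $p^n$, and hence

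$$\mathbb E\frac1{|I|}=\frac{1-(1-p^n)^T}{Tp^n}\le\frac1{Tp^n}.$$

By (F2), the output $\hat P$ determines at most 1800 points that together meet every set it passes. They include $g^*$ with probability at most $1800/(Tp^n)$. If they do not, a new set $G$ meets them with probability at most $1800p$.

Choose $p$ and then $T$ so that these two bounds sum to at most $\eta$. The probability of passing is then at most $\eta$ on average over $g^*$, and so for some fixed $g^*$. ∎

### Number of training complexes

**Lemma 5.** *If there is a test family of size $T\ge4$ and dimension $b\le6\le d$, then $\mathcal E\ge c\,\phi(\ln T)$.*

*Proof.* Form $J=\lfloor d/b\rfloor\ge d/12$ disjoint blocks of $b$ coordinates. Hide independent uniform points $g_1^*,\dots,g_J^*\in\mathcal G$. Put

$$p=\frac1{1800},\qquad\beta=\min\Big\{p,\sqrt{\frac{pJ\ln T}{8n}}\Big\}.$$

To draw a complex, choose a uniform block $j$ and use $x_G$ on that block. Points enter $G$ independently, $g_j^*$ with probability $p+\beta$ and the others with probability $p$. By (F1), the vector with blocks $g_j^*$, padded with zeros, needs at most $k$ unit balls with probability at least $p+\beta$.

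Consider any $P$ and any block $j$. In the second alternative of (F2), $P$ passes with probability at most $900\cdot2p^2=p$. In the first alternative, it passes with probability at most $p$ unless the distinguished point is $g_j^*$, and then with probability at most $p+\beta$. Regard that point as a guess for $g_j^*$, making an arbitrary guess in the second alternative.

Reveal to the rule the pairs $(j,G)$ of the training sample and the hidden points of all other blocks. Compare the law of one example with the law in which block $j$ has no biased point. Their relative entropy is at most $\beta^2/[p(1-p)J]$. The mutual information between $g_j^*$ and the data is therefore at most $2n\beta^2/(pJ)\le(\ln T)/4$.

Fano's inequality [14] bounds the probability of a correct guess by (mutual information $+\ln2$)$/\ln T$, which is at most $3/4$. The rule thus passes with probability at most $p+3\beta/4$, on average over the hidden points. Hence $\mathcal E\ge\beta/4$. ∎

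*Proof of the lower bounds in Theorem 2.* Let $z_i$ be the translation through $10i$ units along one axis. In parts (a) and (c) we apply Lemma 3 with $\sigma=1/2$.

(a) Let $\mathcal G$ be the four coordinate vectors of $\mathbb R^4$. Use the switches $(z_i,\operatorname{conv}G)$ for $i=1,\dots,k'$, with $s=1/10$. Property (F1) holds with a single ball.

If $\operatorname{dist}(\bar P,\operatorname{conv}G)\ge s$, the switches and the native together need $k'+1$ balls. Otherwise some coordinate of $\bar P$ that belongs to $G$ exceeds $1/4-1/10$, while all coordinates outside $G$ are below $1/10$. Every set that $P$ passes therefore contains the coordinate vector of the first largest entry of $\bar P$. This is (F2). Lemma 5 gives $\mathcal E\ge c\,\phi(1)$ for all $k'$ and all $\gamma\le1/2$.

(b) If $\gamma\le1000^{-2c_1}$, apply Proposition 2 and Lemma 5 with $T=\lfloor\gamma^{-1/(2c_1)}\rfloor$. Otherwise $\ln(1/\gamma)$ is bounded by a constant, and the preceding bound suffices.

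(c) By (b), it is enough to prove $\mathcal E\ge c\,\phi(\ln k)$ for $k\ge4$. Take $\mathcal G=\{1/k,2/k,\dots,1\}$ and the switches $(z_i,\{i/k\}\cap G)$ for $i=1,\dots,k$, with $s=1/(2k)$.

Under the hypothesis of (F1), only the native and $k-1$ switches need a ball. If $P$ passes $G$, then $\bar P$ is at distance less than $s$ from a point of $G$, and at most one point of $\mathcal G$ is that close. Lemma 5 applies with $T=k$. ∎

## DISCUSSIONS

Part of the loss associated with clustering is statistical. It remains when all decoys are listed, optimization is exact, and the final clustering is optimal. For the count of clusters on new complexes, the unavoidable factor is seven. This is a different quantity from the training slack cost of Ref. 1, and we do not claim that seven replaces $4^6$ in the analysis of that solver.

The theorems also show how to avoid the loss. Slightly larger clusters remove the factor, and the number of complexes required grows only with $\ln(1/\gamma)$. This growth is necessary for every budget below $7k$ and disappears at $7k$. Neither the grid spacing nor the size of the proteins enters the upper bounds.

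These are worst-case results for rules that return one parameter vector. The bodies in the examples are large, sparse sets of particles without a van der Waals term, and in Theorem 1 their size grows with $n$. They rule out a general guarantee with a smaller factor, but do not predict errors on natural proteins. The algorithm enumerates a number of candidates that is exponential in $d$. Finally, the bounds match in all parameters when $k'=k$, while for $k'>k$ they may differ by a factor of order $\sqrt{\ln2k}$.

## APPENDIX A: ERROR ANALYSIS

We prove Proposition 1. Let $\ell(P)$ be the probability that $P$ does not fit a random complex. Put $\ell^*=\inf_P\ell(P)$ and $F_\delta=\{P:\ell(P)\le\ell^*+\delta\}$. Let $\rho(P,P')$ be the probability that exactly one of $P,P'$ fits.

*Claim.* For $0<\delta<1$, a subset of $F_\delta$ whose mutual $\rho$-distances exceed $6\delta$ has at most $2(Q/\delta)^{3d}$ elements.

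*Proof of claim.* It suffices to consider a finite subset. Apply Lemma 2 to an auxiliary sample of size $\lceil10(d/\delta)\ln(Q/\delta)\rceil$. Since $Q>11$, it produces at most $(Q/\delta)^{3d}$ candidates, and the failure probability is at most $(Q/\delta)^{-6d}\le1/2$. Some sample therefore supplies a vector $P'$ satisfying Eq. (3) for at least half of the given vectors $P$. For these,

$$\rho(P,P')=2\Pr[P\text{ fits and }P'\text{ does not}]+\ell(P)-\ell(P')\le3\delta .$$

No candidate can serve two of them, and the claim follows.

Put $\xi=\sqrt{d\ln Q/m}$ and $\omega=\ln(e/\xi)$. Since $\ln Q\le C\ln(k/\gamma)$, Eq. (2) reduces the proposition to

$$\mathbb E\,\ell(\hat P)\le\ell^*+C\xi .$$

We may assume that $m\ge1$ and that $\xi$ is below a small absolute constant, as the proposition is otherwise trivial. Then $m\ge2d$, $1/m\le\xi^2$, and $d\ln(Qm/d)\le2m\xi^2\omega$.

Let $\hat\ell(P)$ be the fraction of the second group that $P$ does not fit. Two events each fail with probability at most $2e^{-c\xi m}\le C\xi$.

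1. The set $\mathcal M$ contains a vector $P^\circ\in F_{2\xi}$. This is Lemma 2 with $\delta=\xi$, applied to a fixed member of $F_\xi$.
2. The bound $|\hat\ell-\ell|\le\sqrt\xi/4$ holds throughout $\mathcal M$. This is Hoeffding's inequality with a union bound.

When both events hold, $\ell(\hat P)\le\ell^*+2\xi+\sqrt\xi/2$. Thus $\hat P$ and $P^\circ$ both lie in $\mathcal M'=\mathcal M\cap F_{\sqrt\xi}$, and

$$\ell(\hat P)\le\ell^*+2\xi+2Y,\qquad Y=\max_{P\in\mathcal M'}|\hat\ell(P)-\ell(P)|.$$

Set $Y=0$ if $\mathcal M'$ is empty. It remains to prove $\mathbb EY\le C\xi$, which we do by chaining, conditionally on the first group.

We use a standard consequence of Bernstein's inequality [15]. For $M$ functions with values in $[-1,1]$ and second moments at most $v$, the expected largest deviation of an $m$-sample mean from its expectation is at most

$$C\big[\sqrt{v\ln(2M)/m}+\ln(2M)/m\big].\tag{A1}$$

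Let $J$ be the largest integer with $2^{-J}\ge\sqrt\xi$. For $1\le j\le J$, take a maximal subset of $\mathcal M'$ whose mutual distances exceed $6\cdot2^{-j}$, and let $\pi_jP$ be a member nearest to $P$. Since $\mathcal M'\subset F_{2^{-j}}$, the claim bounds the logarithm of the size of this subset by $Cm\xi^2j$.

Write the failure indicator of $P$ as a telescoping sum along $\pi_1P,\dots,\pi_JP,P$. The term at level $j$ has second moment at most $18\cdot2^{-j}$ and ranges over at most $\exp(Cm\xi^2j)$ functions. The final term has second moment at most $12\sqrt\xi$ and ranges over at most $|\mathcal M|$ functions. Equation (A1) gives

$$\mathbb EY\le C\sum_{j=1}^J\big(\xi\sqrt{j2^{-j}}+\xi^2j\big)+C\big(\xi^{5/4}\sqrt\omega+\xi^2\omega\big)\le C\xi,$$

because $J\le C\omega$. ∎

## APPENDIX B: CONSTRUCTION OF CONTACT COMPLEXES

We prove Lemma 3. Distances between particles are in Å.

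**Prescribed scores.** For each $U_i$ choose finitely many affine functions of $\bar P$ with integer coefficients. All must be at most $-1$ on $U_i$, and at least one must be positive at each point at distance at least $s$ from $U_i$. For an empty set, use the constant one. Otherwise take a rational polytope that contains $U_i$ in its interior and lies in its open $s$-neighborhood, and rescale its defining inequalities.

List all these functions as $\lambda_1,\dots,\lambda_M$, viewed as functions of $P$, and put $\lambda_0=0$. Let $\tau_0$ be the identity. For $j\ge1$ choose $\tau_j=(t_j,u_j)$ at distance less than $\sigma/2$ from the pose of the switch to which $\lambda_j$ belongs. Choose them so that $u_0,\dots,u_M$ are distinct.

Add a common affine function $\mu$ so that

$$\lambda_j(P)+\mu(P)=m_{j0}+\sum_{\alpha=1}^dm_{j\alpha}P_\alpha$$

has non-negative integer coefficients for every $j$. Put $m_*=\max_j\sum_{\alpha=0}^dm_{j\alpha}$.

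**Particles.** Fix a unit vector $e\in\mathbb R^3$. A *site* $a$ of class $j$ has one ligand particle $y_a$ and a receptor location $x_a=\tau_j(y_a)$. There are two kinds of site.

- A *plain site* of index $\alpha$ has one receptor particle at $x_a+5e$, forming a pair of index $\alpha$ with $y_a$. Class $j$ has $m_{j\alpha}$ such sites.
- An *anchor* has two receptor particles at $x_a\pm6e$, each forming a pair of index zero with $y_a$. Each class has $4W$ anchors, where $W$ is chosen below.

Put $y_a=\Lambda\hat y_a$ with $\Lambda\ge1$. For plain sites take $|\hat y_a|<1$. Fix a regular tetrahedron of inradius two centered at the origin. In each class, place $W$ anchor points $\hat y_a$ at distance less than one from each vertex. Any four anchor points, one from each group, then contain the unit ball in their convex hull.

Let $\hat x_a=u_j\hat y_a$ for a site of class $j$. The polynomial

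$$|\hat x_a-\hat x_{a'}|^2-|\hat y_l-\hat y_{l'}|^2\tag{B1}$$

in the points $\hat y$ vanishes identically in only two cases. Either $a=a'$ and $l=l'$, or $\{a,a'\}=\{l,l'\}$ is a pair of distinct sites of one class. Indeed, the square terms determine the sites, and the cross term then requires equal rotations. Choose the points so that all the other polynomials (B1) are nonzero.

**Possible contacts.** Say that $(a,l)$ *touches* in the pose $\tau$ if $|x_a-\tau(y_l)|\le14$. Only touching pairs contribute to the score. If two distinct pairs $(a,l)$ and $(a',l')$ touch, then

$$\big||x_a-x_{a'}|-|y_l-y_{l'}|\big|\le28 .$$

For large $\Lambda$ this forces Eq. (B1) to vanish. So $a\ne a'$, the two sites belong to one class, and $\{a,a'\}=\{l,l'\}$. If a third pair $(a'',l'')$ touches, then $l\in\{a,a'\}\cap\{a,a''\}=\{a\}$.

Thus, whenever at least three pairs touch, all touching pairs have the form $(a,a)$ and belong to a single class. In particular,

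$$S_P(\tau_j)=8W+\mu(P)+\lambda_j(P)$$

for every $P$. This proves (i).

**All other poses.** Let $P\in[-1,1]^d$ and $\tau\in V_x(P)$, so that $S_P(\tau)>8W-m_*-1$. Two touching pairs contribute at most four. For large $W$, therefore, all contacts of $\tau$ lie within sites of one class $j$. Its plain sites contribute at most $m_*$. Its anchors consequently lose less than $2m_*+1$ from their maximum total of $8W$.

Suppose that the ligand particle of an anchor is displaced from $x_a$ by at least $r>0$. One of its two distances is then at least $\sqrt{36+r^2}$, so it loses at least $1-h(\sqrt{36+r^2})>0$. Fix $r<1$, and take $W$ so large that $W$ such losses exceed $2m_*+1$. Each of the four groups then contains an anchor displaced by less than $r$.

By convexity, $|\tau(y)-\tau_j(y)|<r$ for all $|y|\le\Lambda$. This bounds both $|t-t_j|$ and the operator norm of $u-u_j$ by $r$. If $r$ is small enough in terms of $\sigma$, $L$ and $\varepsilon$, then $\Theta(\tau,\tau_j)<\sigma/2$.

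The plain contacts of class $j$ remain shorter than 6 Å, so they contribute exactly as they do at $\tau_j$. Hence $S_P(\tau)\le S_P(\tau_j)$, and so $\lambda_j(P)>-1$. Either $j=0$, or $\bar P$ lies outside the set $U_i$ to which $\lambda_j$ belongs. This proves (ii).

The choices are made in the order $r$, $W$, the points $\hat y_a$, and finally $\Lambda$. ∎

## APPENDIX C: POINTS IN GENERAL POSITION

We prove Lemma 4. For an ordered six-point set $A$, let $\lambda_A(X)$ be the determinant with rows $(1,g)$, $g\in A$, and $(1,X)$. It is affine in $X$ and vanishes on $\operatorname{conv}A$. Consider three kinds of quantity:

1. The determinant of the coefficients of $\lambda_{A_1},\dots,\lambda_{A_7}$, for seven disjoint sets.
2. The determinant of the linear parts of $\lambda_{A_1},\dots,\lambda_{A_6}$, for six sets that share one point and are otherwise disjoint.
3. The value $\lambda_A(g)$, for $g\notin A$.

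Each is an integer polynomial of degree at most 42 in the coordinates of at most 42 points. None is identically zero. In the first case the sets can span any seven hyperplanes, and in the second any six hyperplanes through the common point. The third is nonzero for affinely independent points.

There are at most $3T^{42}$ such polynomials, so their product has degree less than $B=T^{43}$. It is therefore nonzero for some choice of all coordinates from $\{1,\dots,B\}/(3B)$. This choice defines $\mathcal G$, which lies in the unit ball. Each listed quantity has absolute value at least $\theta=(3B)^{-42}$, and the coefficients of all the $\lambda_A$ are bounded by an absolute constant.

If a six-point set $A$ is near $X$, then $|\lambda_A(X)|\le Cs$. Cramer's rule has two consequences.

- Seven disjoint six-point sets near $X$ would give $1\le Cs/\theta$.
- Six such sets that share only $g$ give $|X-g|\le Cs/\theta$. A further near six-point set $A$ with $g\notin A$ would then give $\theta\le|\lambda_A(g)|\le Cs/\theta$.

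Choose $c_1$ so that $s=T^{-c_1}<\theta^2/C$ for all $T\ge1000$. Both inequalities are then impossible.

Fix $X$. A maximal disjoint family of near six-point sets has at most six members. Its union $H$ has at most 36 points and meets every near six-point set. For each $g\in H$, take a maximal family of near six-point sets that contain $g$ and are otherwise disjoint.

If one of these families has at least six members, every near six-point set contains its point $g$. Otherwise each family has at most 25 points besides $g$, and every near six-point set containing $g$ contains one of them. This gives a list of at most $36\cdot25=900$ pairs, involving at most 936 points.

A near set with fewer than six points remains near when it is extended to six. Since $T\ge1000$, the extension can avoid adding the common point, or any point of the listed pairs. The same alternative therefore holds for all near sets. ∎

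---

[1] D. V. S. Ravikant and R. Elber, "Energy design for protein-protein interactions," J. Chem. Phys. **135**, 065102 (2011).

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, J. Mach. Learn. Res. **6**, 1453 (2005).

[3] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," Proc. COLT (2014); arXiv:1405.2420.

[4] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang, "Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back," arXiv:2511.12659 (2025).

[5] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," arXiv:2604.24749 (2026).

[6] A. Dumitrescu, A. Ghosh, and C. D. Tóth, Theor. Comput. Sci. **809**, 218 (2020).

[7] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff, "Local Borsuk-Ulam, stability, and replicability," Proc. STOC (2024).

[8] J. Matoušek, *Using the Borsuk–Ulam Theorem* (Springer, Berlin, 2003).

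[9] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz (1986).

[10] M. C. Campi and S. Garatti, J. Optim. Theory Appl. **148**, 257 (2011).

[11] K. L. Clarkson and P. W. Shor, Discrete Comput. Geom. **4**, 387 (1989).

[12] J. Matoušek, Discrete Comput. Geom. **14**, 365 (1995).

[13] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," Proc. COLT (2022).

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, 2006).

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).
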